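# Bayesian Additive Regression Trees: Higher Smoothness, Number of Trees and Limits of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian additive regression trees (BART) are a standard tool for nonparametric prediction. Their known rates over Hölder classes stop improving at Lipschitz smoothness, a limit commonly attributed to the use of step functions. This paper determines how much smoothness BART can exploit. For $\alpha$-Hölder regression in $d$ dimensions with $T$ trees, the worst-case squared risk is $n^{-2/(2+\gamma_T)}$ up to logarithms, where $\gamma_T$ solves an explicit covering problem. When $d\ge2$ and $\alpha>1$, two trees already beat the Lipschitz rate, although no fixed number of trees is minimax. With a prior on the number of trees, BART is adaptively minimax up to logarithms exactly when $\alpha\le d$. Neither another tree prior nor posterior averaging moves this threshold. Every forest prior with independent symmetric leaves has average predictive risk at least of order $n^{-2/3}$ at every nonconstant smooth function.

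*Key Words: BART; Hölder smoothness; Kullback–Leibler risk; Posterior contraction; Sparse grids.*

## 1 Introduction

Tree ensembles are popular because they find interactions among predictors without requiring the user to specify them. Their best known Bayesian version is BART (Chipman, George and McCulloch, 2010), which models the regression function as a sum of random step functions. In many applications the true function is smooth. It is therefore important to know whether a method built from steps can benefit from smoothness, and what the number of trees contributes.

Ročková and van der Pas (2020) established near-minimax contraction of Bayesian trees and forests for Hölder exponents $\alpha\le1$. Ročková and Saha (2019) treated a modification of the branching prior used in practice, and Jeong and Ročková (2023) covered anisotropic and discontinuous functions. All these results require smoothness at most one. Ročková and Saha describe this restriction as an unavoidable consequence of using step functions. Higher smoothness has been reached by changing the model, through soft splits (Linero and Yang, 2018) or shifted copies of a Pólya tree (Randrianarisoa, 2022).

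There are reasons to doubt that the restriction is necessary. Averages of randomized trees exploit smoothness up to two, away from the boundary (Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020). In simulations of Coram and Lalley (2006), the posterior mean of a step-function prior performs like bagged trees. Constrained least squares over sums of box indicators attains squared error $n^{-2/3}$, up to logarithms, under bounded mixed variation (Bibaut and van der Laan, 2019; Fang, Guntuboyina and Sen, 2021). Lower bounds for individual trees, such as those of Tan, Agarwal and Yu (2022), cover neither sums of trees nor posterior averages. We know of no determination of the rate of BART for $\alpha>1$. *This paper settles that question in three parts.*

We first prove upper and lower bounds that match up to logarithms for every smoothness, dimension and fixed number of trees. The number of trees enters the exponent of the rate. For twice differentiable functions of two variables, the squared rate is $n^{-1/2}$ with one tree, $n^{-4/7}$ with two and $n^{-8/13}$ with four.

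We next show that a Poisson or geometric prior on the number of trees gives the minimax rate, up to logarithms, for all $\alpha\le d$ simultaneously. This extends the known range $\alpha\le1$ while keeping hard splits, independent Gaussian leaves and the original splitting probabilities.

Finally, we show that $\alpha=d$ is a barrier for all forest priors with independent symmetric leaves. This bound applies to the posterior predictive distribution, so it accounts for any smoothing produced by model averaging.

Section 2 introduces the model and Section 3 the priors and risks. Section 4 states the results and explains the argument. Section 5 tabulates the exponents, and Section 6 concludes. Complete proofs are in Section 7.

## 2 The Sum-of-Trees Model and Likelihoods

We observe independent pairs $Z^n=(X_i,Y_i)_{i=1}^n$ with
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim U[0,1]^d,\quad \xi_i\sim N(0,1),$$
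where $\xi_i$ is independent of $X_i$. Write $p_f$ for the density of one pair when the regression function is $f$, and $P_f^n$ for the law of the sample. Then
$$\mathrm{KL}(p_f,p_g)=\tfrac12\|f-g\|_2^2 .$$
We measure estimation error by the metric
$$\rho(f,g)=\Big(\int\min\{(f-g)^2,1\}\,dx\Big)^{1/2}.$$
It is equivalent to the Hellinger distance $h$. Indeed, $h^2(p_f,p_g)=2\int(1-e^{-(f-g)^2/8})\,dx$ lies between $\rho^2/5$ and $2\rho^2$.

For $\alpha>0$, write $\alpha=m+s$ with an integer $m\ge0$ and $s\in(0,1]$. The Hölder ball $\mathcal H^\alpha$ contains the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,m$ are bounded by one, and whose derivatives $g$ of order $m$ satisfy $|g(x)-g(y)|\le\|x-y\|_\infty^s$. The minimax squared $L_2$ risk over this ball has order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982).

A tree partitions the cube into boxes, called leaves, by recursive axis-parallel cuts. A forest with $T$ trees represents
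$$f=\sum_{t=1}^Tf_t,$$
where $f_t$ is constant on each leaf of the $t$th tree. We write $K$ for the total number of leaves.

## 3 Bayesian Inference with Forests

### 3.1 Prior Choice

The BART prior $\Pi_T$ is specified as follows.

**(A1)** The $T$ trees are independent. A node at depth $k$ splits with probability $q(1+k)^{-b}$, where $q\in(0,1)$ and $b>0$. The splitting coordinate is uniform, and the cut is uniform on the corresponding side of the node. Leaf values are independent $N(0,\tau^2/T)$, with $\tau>0$ fixed.

This is the prior of Chipman, George and McCulloch (2010) with continuous cut points. We may also leave the number of trees unspecified.

**(A2)** The number $T\ge1$ has a law $\nu$ with $e^{-CT^2}\le\nu(T)\le Ce^{-cT}$ for some $c,C>0$. Given $T$, the forest follows (A1).

Shifted Poisson and geometric laws qualify. We denote this prior by $\Pi_\infty$. The subscript means that the number of trees is finite but unbounded.

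Our most general lower bound needs only a symmetry condition.

**(A3)** The prior is the law of
$$f=\beta_0+\sum_{l=1}^K\sigma_l\beta_l1_{\Omega_l},$$
where $K$ is finite, the $\Omega_l$ are axis-parallel boxes, and $(K,\beta_0,(\beta_l,\Omega_l)_l)$ has an arbitrary joint law. Given these variables, the $\sigma_l$ are independent uniform signs.

Both (A1) and (A2) imply (A3). Condition (A3) also allows dependent trees, arbitrary priors on their sizes and number, heavy-tailed leaves, and hyperpriors on leaf scales.

### 3.2 Estimation and prediction using the posterior

For a prior $\Pi$, let $M_n=\int P_f^n\,d\Pi(f)$ be the marginal law of the data. Let $\hat p_t=\int p_f\,d\Pi(f\mid Z^t)$ be the predictive density after $t$ observations. The posterior risk and the average predictive risk are
$$R_n(f_0)=E\int\rho^2(f,f_0)\,d\Pi(f\mid Z^n),\qquad A_n(f_0)=\frac1n\sum_{t=0}^{n-1}E\,\mathrm{KL}(p_{f_0},\hat p_t).$$
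The first describes a typical posterior draw. The second describes the Bayesian model average, which could in principle be much more accurate. The minimax order of the average predictive risk over $\mathcal H^\alpha$ is again $n^{-2\alpha/(2\alpha+d)}$ (Yang and Barron, 1999).

The chain rule and Jensen's inequality give the standard relations (Barron, 1998)
$$D_n:=\mathrm{KL}(P_{f_0}^n,M_n)=nA_n(f_0)\le\frac{n\varepsilon^2}2-\log\Pi(\|f-f_0\|_2\le\varepsilon) \tag{1}$$
for every $\varepsilon>0$.

## 4 Theoretical Properties: Contraction Rates and Saturation

### 4.1 Exact rates and the role of the number of trees

For $y\in[0,\infty)^d$, define
$$N_\alpha(y)=\max\Big\{w\cdot y:\ w\in[0,1]^d,\ \sum_iw_i\le\alpha\Big\},\qquad \mathcal P_\alpha=\{y\ge0:N_\alpha(y)\le1\}.$$
If $\alpha\le d$ and $y_1\ge\dots\ge y_d$, then $N_\alpha(y)=y_1+\dots+y_m+sy_{m+1}$. If $\alpha\ge d$, then $N_\alpha(y)=\|y\|_1$.

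Call $\|a\|_1$ the size of the box $[0,a]=\prod_i[0,a_i]$. The covering exponents are
$$\gamma_T=\min\Big\{\max_{t\le T}\|a_t\|_1:\ \mathcal P_\alpha\subset\bigcup_{t=1}^T[0,a_t]\Big\},\qquad \gamma_\infty=\max_{y\in\mathcal P_\alpha}\|y\|_1. \tag{2}$$
The minimum is attained by compactness.

**Theorem 4.1.** *Let $\alpha>0$, $d\ge1$ and $T\in\{1,2,\dots,\infty\}$. Under the prior $\Pi_T$, there are constants $c,C>0$ such that the following hold for all large $n$.*

1. *Uniformly over $f_0\in\mathcal H^\alpha$,*
$$\max\{R_n(f_0),A_n(f_0)\}\le Cn^{-2/(2+\gamma_T)}(\log n)^{2d+2}.$$
2. *There is $f_*\in\mathcal H^\alpha$, depending only on $\alpha$ and $d$, with*
$$\min\{R_n(f_*),A_n(f_*)\}\ge cn^{-2/(2+\gamma_T)}(\log n)^{-C}.$$

Thus posterior draws and the model average have the same worst-case exponent. The prior does not use $\alpha$, so the upper bound is adaptive. The next proposition describes the exponent.

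**Proposition 4.2.**

1. *We have $\gamma_1=d/\min(\alpha,1)$ and $\gamma_\infty=\max(d/\alpha,1)$. The sequence $\gamma_T$ is nonincreasing and converges to $\gamma_\infty$.*
2. *If $\alpha>1$ and $d\ge2$, then $\gamma_\infty<\gamma_T<d$ for every finite $T\ge2$.*
3. *If $d=2$ and $\alpha=1+s$ with $0<s\le1$, then for every $k\ge1$,*
$$\gamma_{2k}=\frac1\alpha\Big(2+\frac{s^k}{1+s+\dots+s^{k-1}}\Big).$$

The minimax rate corresponds to $\gamma=d/\alpha$. Up to logarithms, a fixed number of trees is therefore minimax exactly when $\alpha\le1$, and a random number exactly when $\alpha\le d$. The last restriction holds far beyond (A2).

**Theorem 4.3.** *Let $f_0$ be continuously differentiable and nonconstant on $[0,1]^d$. There are $c>0$ and $n_0$, depending only on $f_0$, such that every prior satisfying (A3) has*
$$A_n(f_0)\ge cn^{-2/3}\qquad\text{for all }n\ge n_0.$$

The constants do not depend on the prior. The bound holds even if $f_0$ is linear and the tree prior and leaf scales are chosen with knowledge of $f_0$ and $n$.

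### 4.2 Discussion of the proof

Consider two joint laws for the data and the forest,
$$\mathbb F(dz,df)=P_{f_0}^n(dz)\,\Pi(df\mid z),\qquad \mathbb B(dz,df)=\Pi(df)\,P_f^n(dz).$$
They have the same conditional law given the data, so $\mathrm{KL}(\mathbb F,\mathbb B)=D_n$. Apply data processing to the indicator of an event $E$, and bound the binary entropy by $\log2$. This gives
$$\boxed{\ \mathbb F(E)\,\log\frac1{\mathbb B(E)}\le D_n+\log2\ } \tag{3}$$
This is a classical Fano-type inequality. Bhattacharya, Liu and Maiti (2020) combine it with a sieve bound and an upper bound on the divergence to control variational posteriors. Proposition 7.8 applies that combination to $\mathbb F$ and $\mathbb B$. We also use (3) to bound the posterior number of leaves and to bound $D_n$ from below.

The upper bound on $D_n$ comes from an approximation argument. The tensor Haar block of $f_0$ at resolution $j=(j_1,\dots,j_d)$ has size $O(2^{-N_\alpha(j)})$. One tree with $2^{\|a\|_1}$ leaves can represent all blocks with $j\le a$. Distributing the significant blocks among $T$ trees is then the covering problem (2). Adding anisotropic grids in this way is the idea of sparse grids (Smolyak, 1963; Griebel, Schneider and Zenger, 1992).

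The matching lower bound must allow trees whose leaf shapes vary with location. At a typical point, the $T$ leaves define $T$ boxes in the space of resolutions. If the forest is small, these boxes miss a resolution at which $f_*$ is significant. We find many mixed differences at that resolution which annihilate all $T$ trees at once.

Theorem 4.3 rests on a different observation. A smooth nonconstant function increases, in some direction, across many adjacent thin slabs. Under (A3), the increments across these slabs are symmetric, and each leaf affects at most two of them. Hence they are exponentially unlikely to be almost all positive. The data can resolve about $n^{1/3}$ slabs, and (3) gives $D_n\gtrsim n^{1/3}$.

### 4.3 Accuracy of the posterior average

Let $\hat f_n$ be the posterior mean of $\max\{-1,\min(f,1)\}$.

**Corollary 4.4.** *Under (A2), for every $0<\alpha\le d$ and all large $n$,*
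$$\sup_{f_0\in\mathcal H^\alpha}E\|\hat f_n-f_0\|_2^2\le Cn^{-2\alpha/(2\alpha+d)}(\log n)^{2d+2}.$$

**Corollary 4.5.** *For every fixed prior satisfying (A3) and every nonconstant continuously differentiable $f_0$,*
$$\limsup_{n\to\infty}n^{2/3}E\,\mathrm{KL}(p_{f_0},\hat p_n)>0,\qquad \limsup_{n\to\infty}n^{2/3}E\int\|f-f_0\|_2^2\,d\Pi(f\mid Z^n)>0.$$

In one dimension, the predictive distribution of such a forest therefore cannot attain the rate $n^{-4/5}$ for twice differentiable functions, however heavy the prior tail on the number of steps.

## 5 Numerical Values of the Exponent

The table gives $2/(2+\gamma_T)$ for $d=2$, computed from Proposition 4.2 and rounded to three decimals. The last row uses $\mathcal P_3=\mathcal P_2$. Larger entries mean faster convergence.

| $\alpha$ | $T=1$ | $T=2$ | $T=4$ | $T=10$ | $T=200$ | Random $T$ | Minimax |
|---|---|---|---|---|---|---|---|
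| 1 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| 1.5 | 0.500 | 0.545 | 0.581 | 0.598 | 0.600 | 0.600 | 0.600 |
| 2 | 0.500 | 0.571 | 0.615 | 0.645 | 0.666 | 0.667 | 0.667 |
| 3 | 0.500 | 0.571 | 0.615 | 0.645 | 0.666 | 0.667 | 0.750 |

For $1<\alpha<2$, the gap to the minimax exponent decreases geometrically in $T$. At $\alpha=2$ it has order $1/T$. The default choice $T=200$ thus captures almost all the available gain in two dimensions.

## 6 Discussion and Conclusion

Sums of trees can exploit smoothness that a single tree cannot. The gain comes from combining leaves of different shapes, and the covering exponent measures it exactly. Posterior averaging does not improve the worst-case exponent further. To pass the threshold $\alpha=d$ in average predictive risk, a prior must leave the class (A3), for example through soft splits or dependent leaf signs.

We have assumed a uniform design, known noise variance and continuous cut points. The logarithmic factors are not optimized. The predictive lower bounds concern averages over sample sizes, and hence infinitely many individual sample sizes. We do not claim them for $\hat p_n$ at every $n$. For $d\ge3$, the exponent is characterized by (2), but we have no general closed form.

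## 7 Appendix

## (A) The covering exponent

**Proof of Proposition 4.2.** *Part 1.* The projection of $\mathcal P_\alpha$ on each axis is $[0,1/\min(\alpha,1)]$, which gives $\gamma_1$. Constant weights give $N_\alpha(y)\ge\min(\alpha,d)\|y\|_1/d$, with equality on the diagonal. This gives $\gamma_\infty$, attained at $y^*=(1,\dots,1)/\min(\alpha,d)$.

Clearly $\gamma_T$ is nonincreasing and at least $\gamma_\infty$. Rounding the points of $\mathcal P_\alpha$ upward to a grid of mesh $\eta$ produces a finite cover by boxes of size at most $\gamma_\infty+d\eta$. Hence $\gamma_T\to\gamma_\infty$.

*Part 2.* Suppose finitely many boxes of size at most $\gamma_\infty$ cover $\mathcal P_\alpha$. Any of them containing $y^*$ equals $[0,y^*]$, and the others miss a neighborhood of $y^*$. The segment from $y^*$ to $e_1$ lies in the convex set $\mathcal P_\alpha$ and leaves $[0,y^*]$ immediately. This is a contradiction, so $\gamma_T>\gamma_\infty$.

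For the upper bound, put $r=\min(\alpha-1,1)$. Every $y\in\mathcal P_\alpha$ satisfies $y_1+ry_i\le1$ for $i\ne1$. The two boxes with corners $(1-r/2,1,\dots,1)$ and $(1,1/2,\dots,1/2)$ therefore cover $\mathcal P_\alpha$. Both have size less than $d$.

*Part 3.* The upper boundary of $\mathcal P_\alpha$ is the graph over $[0,1]$ of the decreasing function $\varphi(y)=\min\{1-sy,(1-y)/s\}$. Let $\gamma=2/\alpha+\delta$ be the claimed value. Define $y_0=0$ and $y_t=\gamma-\varphi(y_{t-1})$. The numbers $z_t=y_t-1/\alpha$ satisfy
$$z_t=\delta+\max(sz_{t-1},z_{t-1}/s)>z_{t-1}.$$
Since $\delta(1+\dots+s^{k-1})=s^k/\alpha$, this recursion gives
$$z_k=0,\qquad z_{2k}=\delta(1+s^{-1}+\dots+s^{-(k-1)})=s/\alpha.$$
Thus $y_{2k}=1$. The $2k$ boxes with corners $(y_t,\varphi(y_{t-1}))$ have size $\gamma$ and cover $\mathcal P_\alpha$.

Conversely, suppose $2k$ boxes of size at most $\gamma'<\gamma$ form a cover. Start from $y_0'=0$. If $y_{t-1}'<1$, some box contains points $(y,\varphi(y))$ with $y$ decreasing strictly to $y_{t-1}'$. Its width $y_t'$ satisfies
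$$y_{t-1}'<y_t'\le\gamma'-\varphi(y_{t-1}').$$
These boxes are distinct, so $y_t'\ge1$ for some $t\le2k$. But induction gives $y_t'<y_t\le1$, a contradiction. ∎

## (B) Rates under the BART prior

Throughout this part, $\gamma=\gamma_T$. Constants $c,C$ may depend on $\alpha$, $d$ and the prior, but not on $n$, $k$ or $f_0$.

### 7.1 Definitions

For an integer $J\ge1$, let
$$S_J=\{j\in\{0,1,\dots\}^d:N_\alpha(j)\le J\}.$$
Since $N_\alpha(j)\ge\min(\alpha,1)\|j\|_\infty$, we have $\|j\|_\infty\le CJ$ on $S_J$ and $|S_J|\le CJ^d$.

The *grid of level $j$* divides the $i$th axis into $2^{j_i}$ equal intervals. It is the partition of a tree of depth $\|j\|_1$ with midpoint cuts.

Let $E_k^{(i)}$ average a function in coordinate $i$ over dyadic intervals of length $2^{-k}$, and set $E_{-1}^{(i)}=0$. The Haar blocks are
$$W_jf=\prod_{i=1}^d\big(E_{j_i}^{(i)}-E_{j_i-1}^{(i)}\big)f.$$

Under the law $\mathsf P_j$, choose a uniform cell of the grid of level $j$, and then two independent uniform points $x^0,x^1$ in that cell. For $\omega\in\{0,1\}^d$, define the vertex $x^\omega=(x_i^{\omega_i})_{i\le d}$. Each vertex is uniform on the cube. The mixed difference of $f$ is
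$$\Delta f=\sum_\omega(-1)^{\|\omega\|_1}f(x^\omega).$$

### 7.2 Lemmas

**Lemma 7.1** (Le Cam and Birgé; see Ghosal and van der Vaart, 2017, Appendix D). *There is a universal $c>0$ with the following property. For any densities $p_0,p_1$ at Hellinger distance $h_0$ and any $n$, there is an event $H$ such that $P_0^n(H)\le2e^{-cnh_0^2}$, and $P^n(H^c)\le2e^{-cnh_0^2}$ whenever $h(p,p_1)<h_0/2$.*

**Lemma 7.2.** *Under (A1) or (A2), $\Pi(K>k)\le Ce^{-ck}$.*

*Proof.* Choose $k_0$ so that the splitting probability is at most $1/8$ at all depths at least $k_0$. Fewer than $2^{k_0}$ nodes have smaller depth. There are at most $4^i$ tree shapes with $i$ internal nodes, so their total probability is at most $4^i8^{-i+2^{k_0}}$.

The moment generating function $\psi(\lambda)$ of the number of leaves in one tree is therefore finite near zero, and it tends to one as $\lambda\to0$. For small $\lambda>0$, $Ee^{\lambda K}=E\psi(\lambda)^T$ is finite under either prior. Apply Markov's inequality. ∎

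**Lemma 7.3.** *For $f\in\mathcal H^\alpha$, we have $\|W_jf\|_\infty\le2^d2^{-N_\alpha(j)}$. Consequently,*
$$\sum_j\|W_jf\|_\infty\le C,\qquad \Big\|f-\sum_{j\in S_J}W_jf\Big\|_\infty\le CJ^d2^{-J}.$$

*Proof.* Relabel coordinates so that $j_1\ge\dots\ge j_d$, and let $r$ be the number of nonzero entries. Then $W_jf(x)$ is an average of mixed differences of $f$ in coordinates $1,\dots,r$, with steps at most $2^{1-j_i}$.

If $r\le m$, such a difference is an integral of $\partial_1\cdots\partial_rf$. It is bounded by $2^r2^{-\|j\|_1}=2^r2^{-N_\alpha(j)}$.

If $r>m$, the difference in the first $m+1$ coordinates is an integral of an increment of $\partial_1\cdots\partial_mf$. It is bounded by $2^{(1-j_{m+1})s}\prod_{i\le m}2^{1-j_i}$. Each remaining difference at most doubles this bound. This proves the first claim.

The sum of $W_jf$ over $\|j\|_\infty\le k$ is the cell average of $f$ at level $(k,\dots,k)$, which converges uniformly to $f$. The remaining claims follow from
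$$\sum_{j\notin S_J}2^{-N_\alpha(j)}\le\sum_{k\ge J}|S_{k+1}|2^{-k}\le CJ^d2^{-J}.\qquad∎$$

The next lemma is the standard Cauchy–Schwarz bound behind box norms.

**Lemma 7.4.** *For measurable $E\subset[0,1]^d$ and every $j$,*
$$\mathsf P_j(x^\omega\in E\text{ for all }\omega)\ge|E|^{2^d}.$$

*Proof.* Let $\pi_i$ be the probability that all vertices with $\omega_{i+1}=\dots=\omega_d=0$ lie in $E$. Condition on the cell and on all coordinates except $x_i^0,x_i^1$. The requirements for $\omega_i=0$ and for $\omega_i=1$ are then independent and equally likely. Jensen's inequality gives $\pi_i\ge\pi_{i-1}^2$. Finally, $\pi_0=|E|$. ∎

**Lemma 7.5.** *There are $f_*\in\mathcal H^\alpha$ and $B>0$, depending only on $\alpha$ and $d$, such that*
$$J^{d2^d}\max_{j\in S_J}\mathsf P_j\big(|\Delta f_*|\le J^{-B}2^{-J}\big)\longrightarrow0\qquad(J\to\infty).$$

*Proof.* Let $\theta_0,\theta_1,\dots$ be independent uniform phases, and put
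$$f_\theta(x)=c_0\sum_{\ell\ge0}\frac{2^{-\alpha\ell}}{(1+\ell)^2}\cos\Big(2^\ell\sum_ix_i+\theta_\ell\Big).$$
The $\ell$th summand has Hölder norm at most $C(1+\ell)^{-2}$. For small $c_0>0$, every $f_\theta$ therefore lies in $\mathcal H^\alpha$.

Fix $j$. Let $\ell$ be its $(m+1)$th largest entry if $\alpha\le d$, and let $\ell=0$ otherwise. In both cases,
$$\alpha\ell+\sum_i(j_i-\ell)_+=N_\alpha(j).$$
The contribution of the $\ell$th summand to $\Delta f_\theta$ is $\Gamma\cos(\theta_\ell+\phi)$, where $\phi$ does not depend on the phases and
$$\Gamma=\frac{c_02^{-\alpha\ell}}{(1+\ell)^2}\prod_i2\big|\sin\big(2^{\ell-1}(x_i^0-x_i^1)\big)\big|.$$

Let $0<\eta\le1$. If $V$ is uniform on an interval of length $L$, then $P(|\sin V|\le\eta\min(1,L))\le8\eta$. Apply this in each coordinate, conditionally on the cell and $x^1$, with $L=2^{\ell-1-j_i}$. With probability at least $1-8d\eta$,
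$$\Gamma\ge c_0(1+\ell)^{-2}\eta^d2^{-N_\alpha(j)}.$$
The cosine of a uniform phase falls in any given interval of length $2\eta$ with probability at most $\sqrt\eta$. Conditioning on the vertices and all other phases gives
$$E_\theta\,\mathsf P_j\Big(|\Delta f_\theta|\le c_0(1+\ell)^{-2}\eta^{d+1}2^{-N_\alpha(j)}\Big)\le9d\sqrt\eta. \tag{4}$$

Take $\eta=J^{-B_0}$ with $B_0=2(d2^d+d+2)$. Multiply (4) by $J^{d2^d}$, and sum over $j\in S_J$ and $J\ge1$. The result is at most $C\sum_JJ^{-2}<\infty$. Hence the corresponding series is finite for some choice of phases, which defines $f_*$.

For $j\in S_J$, we have $\ell\le CJ$ and $N_\alpha(j)\le J$. The threshold in (4) thus exceeds $J^{-B}2^{-J}$ for large $J$, where $B=(d+1)B_0+3$. ∎

### 7.3 Propositions

**Proposition 7.6.** *For large $n$, uniformly over $f_0\in\mathcal H^\alpha$,*
$$D_n\le Cn^{\gamma/(2+\gamma)}(\log n)^{2d}.$$

*Proof.* Put $J=\lfloor(\log_2n)/(2+\gamma)\rfloor$ and $g=\sum_{j\in S_J}W_jf_0$.

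**Step 1: a forest representing $g$.** For finite $T$, take an optimal cover $a_1,\dots,a_T$ in (2). Assign each $j\in S_J$ to one index $t$ with $j\le Ja_t$. The sum of the blocks assigned to $t$ is constant on the cells of the grid of level $\lfloor Ja_t\rfloor$. For $T=\infty$, use one tree for each $j\in S_J$, noting that $\|j\|_1\le\gamma_\infty J$.

In both cases, $g$ is a sum of $T'\le C(\log n)^d$ trees. Each has midpoint cuts, depth at most $\gamma J\le\log_2n$, and at most $2^{\gamma J}\le n$ leaves. By Lemma 7.3, all leaf values are bounded by $C$.

**Step 2: prior mass near this forest.** Set $\delta=n^{-6}$. Consider the event that the random forest has the same number of trees, shapes and splitting coordinates, that every relative cut position is within $\delta$ of $1/2$, and that every leaf value is within $\delta$ of its target.

By induction on depth, every cut is then within $n\delta$ of its target. A point can reach a different leaf only if it lies between some cut and its target. In one tree, these points have measure at most $n^2\delta$. Each tree is therefore within $Cn^{-2}$ of its target in $L_2$, and $\|f-g\|_2\le C/n$.

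We now bound the negative log probability of this event. Each internal node contributes at most $C\log n$. Each leaf, with its Gaussian value, contributes at most $C(T'+\log n)$. Under (A2), the number of trees contributes at most $CT'^2$. The total is at most $C2^{\gamma J}(\log n)^{2d}$.

The claim follows from Lemma 7.3 and (1), with $\varepsilon=C(J^d2^{-J}+1/n)$. ∎

**Proposition 7.7.** *Let $f$ be a forest with at most $k$ leaves in total, and with $T$ trees if $T$ is finite. For all $k$ larger than a constant,*
$$\rho^2(f,f_*)\ge ck^{-2/\gamma}(\log k)^{-C}.$$

*Proof.* Let $J=\lceil(\log_2k+C_0)/\gamma\rceil$ for a large constant $C_0$. We first find $j\in S_J$ with
$$\mathsf P_j(\Delta f=0)\ge cJ^{-d2^d}. \tag{5}$$

**Step 1: finite $T$.** For a point $x$, consider its leaf in tree $t$. Let $r_{t,i}(x)$ be the distance from $x$ to the nearer face of this leaf in coordinate $i$.

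Discard all points that lie in some leaf of volume less than $1/(2k)$. They have measure at most $1/2$. Also discard all points for which some $r_{t,i}(x)$ is at most $1/(8Td)$ times the corresponding side length. They have measure at most $1/4$. The remaining set $G$ has $|G|\ge1/4$.

For $x\in G$, put $a_{t,i}=1-\log_2r_{t,i}(x)$. If $C_0$ is large enough, then
$$\|a_t\|_1\le d+\log_2(2k)+d\log_2(8Td)<\gamma J.$$
By (2), the boxes $[0,a_t]$ do not cover $J\mathcal P_\alpha$. So there are $y\in J\mathcal P_\alpha$ and coordinates $i(1),\dots,i(T)$ with $y_{i(t)}>a_{t,i(t)}$ for every $t$. The vector $j=\lfloor y\rfloor$ belongs to $S_J$ and satisfies
$$r_{t,i(t)}(x)>2^{-j_{i(t)}}\qquad(t=1,\dots,T). \tag{6}$$

There are at most $|S_J|d^T$ choices of $(j,i(1),\dots,i(T))$. For one of them, (6) holds on a measurable set $E$ with $|E|\ge cJ^{-d}$.

Suppose all vertices drawn under $\mathsf P_j$ lie in $E$. By (6), two vertices that differ only in coordinate $i(t)$ lie in the same leaf of tree $t$. Their terms in $\Delta f_t$ cancel. Thus $\Delta f_t=0$ for every $t$, and Lemma 7.4 gives (5).

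**Step 2: $T=\infty$.** Take $y^*\in\mathcal P_\alpha$ with $\|y^*\|_1=\gamma$, and put $j=\lfloor Jy^*\rfloor$. For large $C_0$, the grid of level $j$ has at least $2^{\gamma J-d}\ge2^{d+1}k$ cells.

The mixed difference of a box indicator is a product of one-dimensional differences. It vanishes almost surely unless a corner of the box lies in the interior of the chosen cell. The leaves have at most $2^dk$ corners. Hence $\mathsf P_j(\Delta f=0)\ge1/2$, which gives (5).

**Step 3: the distance to $f_*$.** For large $k$, (5) and Lemma 7.5 show that $|\Delta(f-f_*)|>J^{-B}2^{-J}$ with probability at least $cJ^{-d2^d}$. On this event, $|f-f_*|>2^{-d}J^{-B}2^{-J}$ at some vertex. Since all vertices are uniform on the cube,
$$2^d\rho^2(f,f_*)\ge cJ^{-d2^d}\,4^{-d}J^{-2B}4^{-J}.$$
The choice of $J$ completes the proof. ∎

We will use the following consequence of (3). For all $k\ge1$,
$$\mathbb B(E)\le Ce^{-ck}\quad\Longrightarrow\quad\mathbb F(E)\le C'(D_n+1)/k. \tag{7}$$
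For large $k$ this is immediate from (3), and for bounded $k$ it follows by enlarging $C'$.

**Proposition 7.8.** *For large $n$ and every $f_0\in\mathcal H^\alpha$,*
$$R_n(f_0)\le C(D_n+1)\frac{(\log n)^2}n.$$

*Proof.* For $1\le k\le n$, let $\mathcal F_k$ contain all linear combinations of $k$ box indicators with coefficients in $[-n,n]$. Lemma 7.2 and the Gaussian tail bound give
$$\Pi(\mathcal F_k^c)\le Ce^{-ck}+2ke^{-n^2/(2\tau^2)}\le Ce^{-ck}.$$

Group the members of $\mathcal F_k$ by rounding all endpoints and coefficients down to multiples of $n^{-4}$. There are at most $e^{Ck\log n}$ groups. Two members of a group differ by at most $kn^{-4}$ outside a set of measure at most $2dkn^{-4}$. Each group thus has $\rho$-diameter at most $Cn^{-3/2}$.

Let $\varepsilon_k^2=\Lambda k(\log n)/n$ for a large constant $\Lambda$. From each group that meets $\{\rho(f,f_0)>\varepsilon_k\}$, choose one such member and test it against $f_0$ by Lemma 7.1. For large $n$, the whole group lies in the Hellinger ball allowed by that lemma. If $\Lambda$ is large enough, the union $H_k$ of the rejection events satisfies
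$$P_{f_0}^n(H_k)\le e^{-k},\qquad \sup_{f\in\mathcal F_k:\,\rho(f,f_0)>\varepsilon_k}P_f^n(H_k^c)\le e^{-k}.$$

It follows that $\mathbb B(\{\rho(f,f_0)>\varepsilon_k\}\cap H_k^c)\le Ce^{-ck}$. By (7),
$$\mathbb F(\rho(f,f_0)>\varepsilon_k)\le e^{-k}+C(D_n+1)/k.$$
Since $\rho\le1\le\varepsilon_n$,
$$R_n(f_0)\le\varepsilon_1^2\Big(1+\sum_{k=1}^n\mathbb F(\rho(f,f_0)>\varepsilon_k)\Big)\le C(D_n+1)\frac{(\log n)^2}n.\qquad∎$$

### 7.4 Theorems and Corollaries

**Proof of Theorem 4.1.** Part 1 follows from Propositions 7.6 and 7.8, together with $A_n=D_n/n$.

For part 2, take $f_0=f_*$. As in Castillo (2008), we show that the posterior avoids a set of very small prior mass. Let
$$k=\big\lceil C_1n^{\gamma/(2+\gamma)}(\log n)^{2d}\big\rceil.$$
For large $C_1$, Lemma 7.2, Proposition 7.6 and (7) give $\mathbb F(K>k)\le1/2$. Proposition 7.7 then yields
$$R_n(f_*)\ge ck^{-2/\gamma}(\log k)^{-C}\ge cn^{-2/(2+\gamma)}(\log n)^{-C}.$$
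By Proposition 7.8,
$$D_n+1\ge\frac{c\,nR_n(f_*)}{(\log n)^2}\ge cn^{\gamma/(2+\gamma)}(\log n)^{-C}.$$
The right side tends to infinity. Dividing by $n$ gives the bound on $A_n(f_*)$. ∎

**Proof of Corollary 4.4.** Since $|f_0|\le1$, the clipped value of $f$ differs from $f_0$ by at most $2\min(|f-f_0|,1)$. Jensen's inequality gives $E\|\hat f_n-f_0\|_2^2\le4R_n(f_0)$. Apply Theorem 4.1 with $\gamma_\infty=d/\alpha$. ∎

## (C) The barrier for symmetric forest priors

We use the following case of Finner's (1992) inequality. Let $g_1,\dots,g_N$ be nonnegative functions of independent variables, with each variable entering at most two functions. Then
$$E\prod_ig_i\le\prod_i(Eg_i^2)^{1/2}. \tag{8}$$
The tail bound we derive from it is an instance of the read-$k$ bound of Gavinsky, Lovett, Saks and Srinivasan (2015).

**Proof of Theorem 4.3.** Condition (A3) is preserved by permutations and reflections of the coordinates. We may therefore assume that $\partial_1f_0\ge\kappa>0$ on a box $[t_0,t_0+w]\times U$, where $w>0$ and $U$ has volume $v>0$. If $d=1$, take $v=1$. Put
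$$c_1=\frac{\kappa vw^2}{48},\qquad N=\Big\lfloor\Big(\frac{c_1^2n}{484}\Big)^{1/3}\Big\rfloor,\qquad \delta=\frac w{2N}.$$
For $i=1,\dots,N$, define the disjoint slabs
$$L_i=[t_0+(2i-2)\delta,\ t_0+(2i-1)\delta)\times U,\qquad L_i'=L_i+\delta e_1.$$
Write $x'=x+\delta e_1$. For large $n$, the increment $\zeta(x)=f_0(x')-f_0(x)$ lies in $[\kappa\delta,1]$ on every $L_i$.

**Step 1: increments under the prior.** Define
$$I_i(f)=\int_{L_i}\sin\big(f(x')-f(x)\big)\,dx.$$
The sine is bounded and odd, which lets us avoid moment conditions on the prior.

Condition on everything in (A3) except the signs. The intercept cancels, so $I_i$ is an odd function of the sign vector. Hence $P(I_i>0)\le1/2$.

The sign $\sigma_l$ affects $I_i$ only if an endpoint of the first side of $\Omega_l$ lies in $(t_0+(2i-2)\delta,\ t_0+2i\delta)$. Each sign therefore affects at most two of the $I_i$. Apply (8) with $g_i=3^{1\{I_i>0\}/2}$, for which $Eg_i^2\le2$. Markov's inequality and removal of the conditioning give
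$$\Pi\big(\#\{i:I_i>0\}\ge3N/4\big)\le2^{N/2}3^{-3N/8}\le e^{-N/16}. \tag{9}$$
Call $f$ *typical* if $S(f)=\{i:I_i(f)\le0\}$ has more than $N/4$ elements.

**Step 2: separating typical forests from the truth.** Put $u=f-f_0$. For $x\in L_i$, abbreviate $u=u(x)$, $u'=u(x')$ and $V=(1-\cos u)+(1-\cos u')$. The angle formulas give
$$|\sin(u'-u)-\sin u'+\sin u|\le V,\qquad 1-\cos(u'-u)\le2V.$$
Also, $\sin\zeta-\zeta^2/2\ge\zeta/3$ for $\zeta\in[0,1]$. Therefore
$$
\begin{aligned}
\sin\big(f(x')-f(x)\big)&=\sin(u'-u)\cos\zeta+\cos(u'-u)\sin\zeta\\
&\ge\sin(u'-u)-\zeta^2/2+\sin\zeta-2V\\
&\ge\sin u'-\sin u-3V+\kappa\delta/3.
\end{aligned}
$$

For $S\subset\{1,\dots,N\}$, let $\psi_S=\sum_{i\in S}(1_{L_i'}-1_{L_i})$. Suppose $f$ is typical and $S=S(f)$. Integrate the last inequality over $\bigcup_{i\in S}L_i$, which has volume at least $vw/8$. The left side integrates to a nonpositive number. Since the slabs are disjoint,
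$$3\int(1-\cos u)\,dx-\int\psi_S\sin u\,dx\ge\frac{\kappa\delta vw}{24}=\frac{c_1}N. \tag{10}$$

**Step 3: a test.** Define
$$G_S(x,y)=3-\sqrt e\,\big\{3\cos(y-f_0(x))+\psi_S(x)\sin(y-f_0(x))\big\}.$$
By the Gaussian characteristic function, the mean of $G_S$ under $p_f$ is the left side of (10). Its mean under $p_{f_0}$ is zero. Its range has length at most $2\sqrt{10e}<11$. Let
$$H=\Big\{\max_S\frac1n\sum_{i=1}^nG_S(X_i,Y_i)<\frac{c_1}{2N}\Big\}.$$

By Hoeffding's inequality, a one-sided deviation of $c_1/(2N)$ in any one of these averages has probability at most
$$\exp\Big(-\frac{nc_1^2}{242N^2}\Big)\le e^{-2N}.$$
A union bound gives $P_{f_0}^n(H)\ge1-2^Ne^{-2N}\ge1/2$. For typical $f$, the single choice $S=S(f)$ and (10) give $P_f^n(H)\le e^{-2N}$. Together with (9), this yields $M_n(H)\le2e^{-N/16}$.

**Step 4: change of measure.** Apply (3) to $H$. For large $n$,
$$nA_n(f_0)=D_n\ge\frac12\Big(\frac N{16}-\log2\Big)-\log2\ge cn^{1/3}.$$
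All constants depend only on $f_0$. ∎

**Proof of Corollary 4.5.** Every draw from (A3) is bounded, so (1) shows that every $D_n$ is finite. If $E\,\mathrm{KL}(p_{f_0},\hat p_n)=o(n^{-2/3})$, summation would give $D_n=o(n^{1/3})$. This contradicts Theorem 4.3. The second claim follows from the convexity bound
$$\mathrm{KL}(p_{f_0},\hat p_n)\le\tfrac12\int\|f-f_0\|_2^2\,d\Pi(f\mid Z^n).\qquad∎$$
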